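# Optimal Coresets for Cone-Constrained Matrix Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of fitting the rows of a matrix, in the sum of squared distances, by a $k$-dimensional subspace spanned by vectors from a convex cone. For $k=1$, Feldman and Tassa (KDD 2015) gave a weighted subset of $O(\varepsilon^{-3}\log^2(1/\varepsilon)\log(1/\delta))$ rows that is chosen without knowing the cone and serves any given cone with probability $1-\delta$. The best previous bound is $O(k/\varepsilon^2)$, which comes from coresets that approximate all subspaces. We show that the optimal size is

$$\Theta\left(\min\left\{\frac{k}{\varepsilon^2},\ \Big(\frac k\varepsilon\Big)^{4/3}+\frac{\sqrt{k\log(1/\delta)}}{\varepsilon}\right\}\right).$$

Our coreset preserves the cost of every nearly optimal constrained subspace, and solutions computed on it need no post-processing. The proof rests on a structure theorem: for every convex cone, the nearly optimal subspaces lie close to a set of small Gaussian width. Both convexity and randomization are needed to get below $\varepsilon^{-2}$. We also improve the rank-one approximation scheme from $2^{\mathrm{poly}(1/\varepsilon)}$ projections on the cone to $2^{O(1/\varepsilon)}$, which is optimal.

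## 1. INTRODUCTION

The factors of a low rank approximation are often required to have a particular form. Topics extracted from documents should be non-negative, and trends extracted from time series may have to be monotone. Each such requirement places the basis vectors in a convex cone. A *coreset* replaces the input by a few rescaled rows, so that an expensive solver runs on a small instance whose rows are as sparse as the original ones.

The cone makes coresets harder to build. Good constrained subspaces can be far from the leading singular vectors, and finding the best one is NP-hard. Moreover, the cone may be unknown when the rows are selected. One can avoid these difficulties by approximating every subspace, but we show that far fewer rows are needed if convexity is used.

### 1.1 Problem Statement

**Costs.** Let $P=\{p_1,\dots,p_n\}$ be the rows of $A\in\mathbb R^{n\times d}$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. For a subspace $S$ with orthogonal projector $\Pi_S$, put

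$$R_S=A(I-\Pi_S),\qquad \mathrm{cost}(P,S)=\|R_S\|_F^2 .$$

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_*$ for the nuclear norm. The letter $c$ denotes absolute constants that may change from line to line.

**Constrained subspaces.** A *cone* is a closed convex cone $L\subseteq\mathbb R^d$ whose span $\mathrm{Sp}(L)$ has dimension at least $k$. The $(L,k,2)$-subspace problem of [10] minimizes the cost over $k$-subspaces spanned by vectors of $L$. The infimum need not be attained, so we work with the closure of this family. Call a $k$-subspace $S$ *feasible* if

$$S\subseteq \mathrm{Sp}(L)\quad\text{and}\quad S\cap L\ne\{0\}.$$

This is indeed the closure. A small perturbation makes a feasible $S$ contain a relative interior point $u$ of $L$, and $S$ is then spanned by its vectors near $u$. For the orthant, compare [11].

Let $\mathrm{opt}_L(P)$ be the minimum feasible cost. A *$(1+\varepsilon)$-approximation for $P$* is a feasible subspace of cost at most $(1+\varepsilon)\mathrm{opt}_L(P)$.

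**Coreset.** A weighted subset $C=\{\sqrt{w_i}\,p_i:w_i>0\}$ is an *$\varepsilon$-coreset for $(P,L)$* if

$$|\mathrm{cost}(C,S)-\mathrm{cost}(P,S)|\le\varepsilon\,\mathrm{cost}(P,S)\tag{1}$$

whenever $S$ is a $(1+\varepsilon)$-approximation for $P$ or for $C$. In that case $\mathrm{opt}_L(C)\in(1\pm\varepsilon)\mathrm{opt}_L(P)$. For $\varepsilon\le1/2$, every $(1+\varepsilon)$-approximation for $C$ is then optimal for $P$ up to a factor of $(1+\varepsilon)^2/(1-\varepsilon)\le1+7\varepsilon$.

### 1.2 Related Work

**Coresets.** Theorem 4.1 of Feldman and Tassa [10] treats $k=1$. It uses $O(\varepsilon^{-3}\log^2(1/\varepsilon)\log(1/\delta))$ rows to obtain (1) for the optimal line and for a set $\hat\Gamma(C,\eta,\varepsilon)$ of candidate lines. Cohen et al. [7] obtain (1) for all $k$-subspaces with $O(k/\varepsilon^2)$ rows. We know of no smaller previous bound for general cones. For distances raised to a power $z\neq2$, the bounds of [19] were recently improved to $\tilde O(k^{\max\{1,z/2\}}/\varepsilon^2)$ in [14]. We consider only $z=2$, the case in which the theorems of [10] are stated.

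**Sketches and discrepancy.** A sketch of $O(k/\varepsilon)$ vectors and an additive constant preserves all costs [9], but its vectors are generally dense. Answering each quadratic form query separately can be cheaper than answering all of them at once [1, 13]. Here, however, a single cone gives rise to infinitely many queries.

Discrepancy is an established route to coresets [12]. We use the projection method of Rothvoss [16] within the reweighting scheme of Reis and Rothvoss [15], with linear side constraints as in [13]. To avoid logarithms we follow Bansal, Jiang and Meka [4], who remove directions of large variance before applying the inequality of [3]. The split of the rows into leading and trailing parts follows [7].

**Constrained factorization.** For matrices with entries of both signs, the problem is NP-hard already when $k=1$ and $L$ is the orthant [11]. The scheme of [10] takes time $O(nd^2)+d\,2^{\mathrm{poly}(1/\varepsilon)}$. Schemes that enumerate a net in the leading singular subspace appear in [2, 5]. For $k=1$ and accuracy $\varepsilon$, those nets have size $(1/\varepsilon)^{O(1/\varepsilon)}$.

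### 1.3 Our results

**Coresets for every cone and rank.** Define

$$\mu(k,\varepsilon,\delta)=\min\Big\{k/\varepsilon^2,\ (k/\varepsilon)^{4/3}+\varepsilon^{-1}\sqrt{k\log(1/\delta)}\Big\}.$$

Without access to $L$, we select $O(\mu)$ rows that form an $\varepsilon$-coreset for $(P,L)$ with probability $1-\delta$ (Theorem 4.1). For fixed $k$ and $\delta$, this lowers the exponent of $1/\varepsilon$ from $3$ in [10] and $2$ in [7] to $4/3$. The exact guarantee of [10], including its candidate lines, follows with $O(\varepsilon^{-3/2}\log(1/\varepsilon)+\varepsilon^{-1}\sqrt{\log(1/\delta)})$ rows (Corollary 4.4).

**A matching lower bound.** Even preserving the value $\mathrm{opt}_L(P)$ in this model requires $\Omega(\mu)$ rows (Theorem 5.1).

**An optimal LTAS.** For $k=1$ we give a deterministic linear time approximation scheme (LTAS) that makes $2^{O(1/\varepsilon)}$ projections on $L$ (Theorem 4.5). No algorithm can do with $2^{o(1/\varepsilon)}$ projections (Theorem 5.3).

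### 1.4 Overview and organization

Section 2 collects the tools and outlines the argument. Section 3 proves the structure theorem, and Section 4 builds the coreset and the LTAS. Section 5 contains the lower bounds, and Section 6 lists open questions.

## 2. CORESETS

### 2.1 Strong coresets and general tools

A *strong $\varepsilon$-coreset* is a weighted subset that satisfies (1) for all $k$-subspaces.

**THEOREM 2.1 ([7]).** *A strong $\varepsilon$-coreset of size $O(k/\varepsilon^2)$ can be computed in deterministic polynomial time.*

**THEOREM 2.2 ([3]; see [4, Theorem 2.1]).** *A symmetric $N\times N$ matrix $X$ with centered, jointly Gaussian entries satisfies*

$$\mathbb E\|X\|\le c\,\|\mathbb EX^2\|^{1/2}+c\,(\log N)^{3/2}\max_{\|Z\|_F=1}\big(\mathbb E\langle X,Z\rangle^2\big)^{1/2}.$$

The *Gaussian width* of a finite subset $\mathcal Z$ of a Euclidean space is $\omega(\mathcal Z)=\mathbb E\max_{Z\in\mathcal Z}\langle G,Z\rangle$, where $G$ is standard Gaussian. By the Sudakov–Fernique inequality, an $\alpha$-Lipschitz map increases the width by a factor of at most $\alpha$.

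Let $\|\cdot\|_{\psi_2}$ denote the subgaussian norm. The next theorem combines the generic chaining tail bound, applied in the $\psi_2$ metric, with Talagrand's majorizing measure theorem [18, Sections 8.5–8.6].

**THEOREM 2.3.** *Let $(\xi_Z)_{Z\in\mathcal Z}$ be centered, with $\|\xi_Z-\xi_{Z'}\|_{\psi_2}\le\alpha\|Z-Z'\|_F$ and $\|\xi_Z\|_{\psi_2}\le\alpha'$. For $\delta<1/2$, with probability at least $1-\delta$,*

$$\max_Z|\xi_Z|\le c\big(\alpha\,\omega(\mathcal Z)+\alpha'\sqrt{\log(1/\delta)}\big).$$

### 2.2 Our approach: convexity in place of enumeration

Take $k=1$. A coreset of $m$ rows can have relative error $O(m^{-1/2})$ on all lines. With suitable randomness, its main error term is only $O(1/m)$ on each fixed line. We must pass from one line to all nearly optimal lines of an unknown cone.

Suppose that two nearly optimal lines have very different residuals, although the input points have similar coefficients along both. Then a convex combination of the two lines beats the optimum, which is impossible. So the coefficients almost determine the residual. Suitably rescaled, they lie in an ellipsoid of bounded Gaussian width. Theorem 2.3 therefore controls a net of the nearly optimal lines, and the uniform error bound extends this control from the net to all of them.

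## 3. CONSTRAINED OPTIMIZATION

Fix a cone $L$ and put $\rho^2=\mathrm{opt}_L(P)$, so that $\rho^2\ge\sum_{j>k}\sigma_j^2$. Assume that $n\ge k$ and $\rho>0$. For $0<\tau\le1$, let $\mathcal N_\tau$ be the set of $(1+\tau)$-approximations for $P$.

### 3.1 Factorizations

Let $\mathcal K$ be the convex set of $k\times d$ matrices whose first row is in $L$ and whose other rows are in $\mathrm{Sp}(L)$. The rows of any $B\in\mathcal K$ lie in a feasible subspace. (If the first row is zero, add a nonzero vector of $L$ before extending the span.)

**DEFINITION 3.1.** *A* factorization *of a feasible $S$ is a representation $A\Pi_S=QB$, where $Q\in\mathbb R^{n\times k}$ has orthonormal columns and $B\in\mathcal K$.*

Factorizations exist. Take a basis $u_1,\dots,u_k$ of $S$ with $u_1\in L$, and write $A\Pi_S=\sum_jy_ju_j^T$. Choose orthonormal $q_2,\dots,q_k$ whose span contains $y_2,\dots,y_k$. Then choose a unit vector $q_1$ orthogonal to them such that $y_1\in\alpha q_1+\mathrm{Sp}(q_2,\dots,q_k)$ with $\alpha\ge0$. The first row of $B$ is then $\alpha u_1$. Multiplying the last $k-1$ columns of $Q$ on the right by an orthogonal matrix gives another factorization.

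Let $J$ be obtained from $(AA^T)^{1/2}$ by replacing each eigenvalue $\sigma_j$ with $\min\{\sigma_j,\rho\}$.

**LEMMA 3.2.** *If $S,S'\in\mathcal N_\tau$ have factorizations $QB$ and $Q'B'$, then*

$$\|R_S-R_{S'}\|_F\le6\sqrt\tau\,\rho+12\|J(Q-Q')\|_F .$$

**Proof.** Put $s=1/10$, $\theta=s(1-s)$, and

$$\Delta=R_S-R_{S'}=Q'B'-QB,\qquad \bar R=(1-s)R_S+sR_{S'}.$$

Let $\Pi$ project on the orthogonal complement of the row space of $(1-s)B+sB'$. That matrix is in $\mathcal K$ by convexity, so $\|A\Pi\|_F\ge\rho$.

With $X=(B'-B)\Pi$, we have $B\Pi=-sX$ and $B'\Pi=(1-s)X$. Since $A=\bar R+(1-s)QB+sQ'B'$, it follows that

$$\Delta\Pi=\big((1-s)Q'+sQ\big)X,\qquad A\Pi=\big(\bar R+\theta(Q'-Q)X\big)\Pi .$$

The singular values of $(1-s)Q'+sQ$ are at least $1-2s$, so the first identity gives $\|X\|_F\le\frac54\|\Delta\|_F$. Also,

$$\|\bar R\|_F^2=(1-s)\|R_S\|_F^2+s\|R_{S'}\|_F^2-\theta\|\Delta\|_F^2\le(1+\tau)\rho^2-\theta\|\Delta\|_F^2 .$$

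Let $b=\|\bar R^T(Q'-Q)\|_F$. The second identity and $\|Q'-Q\|\le2$ now give

$$\rho^2\le(1+\tau)\rho^2-\theta\|\Delta\|_F^2+\tfrac52\theta b\|\Delta\|_F+\tfrac{25}4\theta^2\|\Delta\|_F^2 .$$

Thus $\frac7{16}\|\Delta\|_F^2\le12\tau\rho^2+\frac52b\|\Delta\|_F$, and so $\|\Delta\|_F\le6\sqrt\tau\rho+6b$.

It remains to bound $b$. Split any $y\in\mathbb R^n$ as $y'+y''$, where $y'$ is its projection on the left singular vectors with $\sigma_j>\rho$. Then

$$\|R_S^Ty'\|\le\sqrt2\rho\|y'\|=\sqrt2\|Jy'\|,\qquad \|R_S^Ty''\|\le\|A^Ty''\|=\|Jy''\|.$$

Hence $\|R_S^Ty\|\le2\|Jy\|$. The same holds for $R_{S'}$, and therefore for $\bar R$. Applying this to each column of $Q'-Q$ gives $b\le2\|J(Q-Q')\|_F$. □

### 3.2 Centroid sets

The set $\Gamma$ below plays the role of the centroid sets of [10]. We bound its width instead of its cardinality, and we use it only in the analysis.

**THEOREM 3.3.** *There is a finite set $\Gamma\subseteq\mathcal N_\tau$ such that:*

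*(i) Every $S\in\mathcal N_\tau$ has some $S'\in\Gamma$ with $\|R_S-R_{S'}\|_F\le12\sqrt\tau\rho$.*

*(ii) $\omega(\{R_S:S\in\Gamma\})\le120k\rho$.*

**Proof.** Let $\Gamma$ be a maximal subset of $\mathcal N_\tau$ whose residuals are pairwise more than $12\sqrt\tau\rho$ apart. It is finite because the residuals are bounded, and it satisfies (i). For any choice of factorizations $Q_SB_S$, Lemma 3.2 gives

$$\|R_S-R_{S'}\|_F\le24\|J(Q_S-Q_{S'})\|_F\qquad(S,S'\in\Gamma).$$

By Sudakov–Fernique, it suffices to choose the factorizations so that $\omega(\{JQ_S\})\le5k\rho$.

Write $J=J_1+J_2$, where $J_1$ is the part on the $k$ leading left singular vectors. Then $\|J_1\|\le\rho$ and $\|J_2\|_F\le\rho$. For a Gaussian $n\times k$ matrix $G$,

$$\omega(\{J_2Q_S\})\le\sqrt k\;\mathbb E\|J_2G\|_F\le k\rho .$$

To handle $J_1$, write $Q_S=[q_S,T_S]$, where $q_S$ is the first column. Since $J_1^2\preceq AA^T$,

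$$\|J_1(I-Q_SQ_S^T)\|_F\le\|(I-Q_SQ_S^T)A\|_F\le\|R_S\|_F\le\sqrt2\rho .$$

Hence $\|J_1(I-T_ST_S^T)\|_F\le\sqrt3\rho$.

Fix one member of $\Gamma$, with factor $Q=[q,T]$. For each other $S$, choose an orthogonal $O$ that maximizes $\langle J_1T_SO,J_1T\rangle$. Every contraction is a convex combination of orthogonal matrices. So the maximum is at least the value at $T_S^TT$, which is $\langle J_1T_ST_S^T,J_1TT^T\rangle$. Expanding the squares gives

$$\|J_1(T_SO-T)\|_F^2\le\|J_1(T_ST_S^T-TT^T)\|_F^2\le12\rho^2 .$$

Replace $T_S$ by $T_SO$. As $\|J_1(q_S-q)\|\le2\rho$, we obtain $\|J_1(Q_S-Q)\|_F\le4\rho$. The matrices $J_1Q_S$ thus lie in a ball of radius $4\rho$ in a space of dimension at most $k^2$, so their width is at most $4k\rho$. □

## 4. CORESET CONSTRUCTION

Algorithm 1 computes a strong coreset and then reduces it further. It never reads the cone. The constant $c_0$ is sufficiently large, and none of the constants $c$ depends on it. In stating running times, we treat SVDs and convex programs as exactly solvable.

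**Algorithm 1** CORESET$(P,k,\varepsilon,\delta)$

1. Compute a strong $(\varepsilon/3)$-coreset $P_0$ of $P$ by Theorem 2.1.
2. Set $m=\big\lceil c_0\big((k/\varepsilon)^{4/3}+\varepsilon^{-1}\sqrt{k\log(1/\delta)}\big)\big\rceil$ and $D=\lceil2(k/\varepsilon)^{2/3}\rceil$.
3. If $|P_0|\le m$, return $P_0$.
4. If $P_0$ has rank at most $D$, return a weighted subset of at most $D^2$ points with the same matrix $\sum pp^T$, found by Carathéodory's theorem.
5. Otherwise, return $P_0$ reweighted by Lemma 4.3.

**THEOREM 4.1.** *Let $k\ge1$ and $\varepsilon,\delta\in(0,1/2)$, and let $C$ be the output of Algorithm 1. Then:*

*(i) For every cone $L$, with probability at least $1-\delta$, the set $C$ is an $\varepsilon$-coreset for $(P,L)$.*

*(ii) $|C|=O(\mu(k,\varepsilon,\delta))$ in every run.*

*(iii) After Step 1, the algorithm uses, in expectation, $d\cdot\mathrm{poly}(k/\varepsilon)$ operations and $O(\log(1/\varepsilon))$ semidefinite programs of size $\mathrm{poly}(k/\varepsilon)$.*

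### 4.1 Reweighting the rows

The first lemma is Rothvoss's partial coloring [16]. We repeat his argument because we also need the output to be subgaussian. Let $\gamma_W$ denote the standard Gaussian measure on a subspace $W$.

**LEMMA 4.2.** *There is a constant $\beta>0$ such that the following holds for all large $\nu$. Let $W\subseteq\mathbb R^\nu$ have codimension at most $3\beta\nu$. Let $K\subseteq W$ be closed, convex and symmetric, with $\gamma_W(K)\ge1/2$. Then there is a random $x\in K\cap[-1,1]^\nu$ that always has at least $\beta\nu$ coordinates in $\{\pm1\}$, and satisfies $\mathbb Ee^{\langle x,y\rangle}\le e^{c\|y\|^2}$ for all $y$.*

**Proof.** Let $g$ be standard Gaussian in $\mathbb R^\nu$, and let $x(g)$ be its nearest point in $K\cap[-1,1]^\nu$. Since $\Pr(|g_j|\ge2)>1/25$, we have $\|g-x(g)\|\ge\sqrt\nu/5$ with probability at least $0.9$.

For a set $I$ of at most $\beta\nu$ coordinates, let $K_I=\{x\in K:|x_j|\le1\text{ for }j\in I\}$. The Šidák–Khatri inequality gives $\gamma_W(K_I)\ge2^{-1-\beta\nu}$. By Gaussian concentration,

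$$\Pr\big(\mathrm{dist}(\Pi_Wg,K_I)>\sqrt{2+2\beta\nu}+\sqrt\nu/10\big)\le e^{-\nu/200}.$$

There are at most $(e/\beta)^{\beta\nu}$ sets $I$, and $\|g-\Pi_Wg\|^2\le30\beta\nu$ with probability at least $0.9$. So for small $\beta$ and large $\nu$, with probability at least $0.8$, every $K_I$ is at distance less than $\sqrt\nu/5$ from $g$.

Removing constraints that are not tight does not change a nearest point in a convex set. Therefore, when both events hold, $x(g)$ has more than $\beta\nu$ coordinates in $\{\pm1\}$. Resample $g$ until $x(g)$ has that many.

The function $g\mapsto\langle x(g),y\rangle$ is odd and $\|y\|$-Lipschitz, so it has subgaussian tails. We conditioned on a symmetric event of probability at least $1/2$. This keeps the distribution symmetric and at most doubles its tails, which gives the stated bound. □

Now suppose that $A$ has rank greater than $D\ge2k$, and scale it so that $\sum_{j>k}\sigma_j^2=1$. Let $U\Sigma V^T$ be its SVD truncated to rank $D$. Write $p_i=V\Sigma h_i+t_i$, where $h_i$ is the $i$th row of $U$ and $V^Tt_i=0$. Since $\sigma_{D+1}^2\le2/D$,

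$$\sum_ih_ih_i^T=I,\quad\sum_ih_it_i^T=0,\quad\sum_it_it_i^T\preceq\tfrac2DI,\quad\sum_i\|t_i\|^2\le1 .\tag{2}$$

Let $\Lambda=\mathrm{diag}(\min\{1,\sqrt k\,\sigma_j\})_{j\le D}$. Then $\|\Lambda\|_F^2\le2k$.

**LEMMA 4.3.** *Let $m/D^2$ exceed a sufficiently large constant. There are random weights $w_i\ge0$, at most $m$ of them nonzero, for which*

$$F=\sum_i(w_i-1)h_it_i^T,\qquad E=\sum_i(w_i-1)t_it_i^T$$

*have the following properties.*

*(a) Always, $\sum_iw_ih_ih_i^T=I$ and $\mathrm{tr}\,E=0$.*

*(b) Always, $\|F\|\le c/\sqrt m$ and $\|E\|\le c/\sqrt{Dm}$.*

*(c) $F$ is centered, and every fixed matrix $Z$ satisfies*

$$\|\langle F,Z\rangle\|_{\psi_2}\le\frac{c\sqrt D}m\|Z\|_F,\qquad\|\langle\Lambda F,Z\rangle\|_{\psi_2}\le\frac{c\sqrt k}m\|Z\|_F .$$

**Proof.** Put $b_i=(h_i,\sqrt D\,t_i)$. By (2), $\sum_ib_ib_i^T\preceq2I$. Starting from $w_i=1$, we shrink the support in rounds, maintaining (a) and $\sum_iw_ib_ib_i^T\preceq3I$.

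*One round.* Let the support have size $N>m$. By (a) and Markov's inequality, at least $N/2$ of its indices satisfy

$$w_i\|h_i\|^2\le6D/N,\qquad w_i\|t_i\|^2\le6/N,\qquad w_i\|\Lambda h_i\|^2\le12k/N .$$

Form $\nu=\lfloor N/4\rfloor$ disjoint pairs of such indices. For $x\in\mathbb R^\nu$, let $\hat x$ equal $x_j$ and $-x_j$ on the two indices of the $j$th pair, and zero elsewhere. Define the linear maps

$$Y(x)=\sum_i\hat x_iw_ib_ib_i^T,\qquad \Phi(x)=\sum_i\hat x_iw_ih_it_i^T .$$

On coordinate vectors, $\|Y(e_j)\|_F\le24D/N$ and $\|\Lambda\Phi(e_j)\|_F\le17\sqrt k/N$.

Let $W$ consist of the vectors $x$ that meet two conditions. First, the update $w_i\leftarrow w_i(1+\hat x_i)$ preserves (a); this imposes at most $D^2+1\le\beta\nu$ linear equations. Second, $x$ is orthogonal to the $\lfloor\beta\nu\rfloor$ leading right singular vectors of each of the maps $Y$ and $\Lambda\Phi$. Thus $W$ has codimension at most $3\beta\nu$.

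A map on $\mathbb R^\nu$ whose columns have norm at most $\alpha$ has at most $\beta\nu$ singular values above $\alpha/\sqrt\beta$. Also, $\sqrt D\,\Phi(x)$ is a block of $Y(x)$. Hence, for $x\in W$,

$$\|Y(x)\|_F\le\frac{cD}N\|x\|,\quad\|\Phi(x)\|_F\le\frac{c\sqrt D}N\|x\|,\quad\|\Lambda\Phi(x)\|_F\le\frac{c\sqrt k}N\|x\|.\tag{3}$$

For a standard Gaussian $g$ in $W$,

$$\mathbb EY(g)^2\preceq\sum_jY(e_j)^2\preceq2\sum_{i\text{ paired}}w_i^2\|b_i\|^2b_ib_i^T\preceq\frac{72D}NI .$$

The matrix $Y(g)$ acts on a fixed space of dimension at most $N$. Theorem 2.2, (3) and $D\le\sqrt N$ give

$$\mathbb E\|Y(g)\|\le c\sqrt{D/N}+c\,(D/N)\log^{3/2}N\le c_1\sqrt{D/N}$$

for an absolute constant $c_1$. So $K=\{x\in W:\|Y(x)\|\le2c_1\sqrt{D/N}\}$ has $\gamma_W(K)\ge1/2$. Draw $x$ by Lemma 4.2 and perform the update. The weights stay non-negative, and each coordinate $x_j=\pm1$ sets one weight of its pair to zero.

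*All rounds.* Repeat until the support has size at most $m$. In every run the values of $N$ decrease geometrically and exceed $m$, so

$$\sum N^{-1/2}\le c\,m^{-1/2},\qquad\sum N^{-2}\le c\,m^{-2}.$$

The first sum shows that $\|\sum_i(w_i-1)b_ib_i^T\|\le c\sqrt{D/m}\le1$ at all times. This maintains the invariant. It also proves (b), because $\sqrt D F$ and $DE$ are blocks of this matrix.

Finally, $F$ is the sum of the increments $\Phi(x)$. Given the earlier rounds, Lemma 4.2 and (3) yield

$$\mathbb Ee^{\langle\Phi(x),Z\rangle}\le e^{cD\|Z\|_F^2/N^2}.$$

The running product of the factors $\exp(\langle\Phi(x),Z\rangle-cD\|Z\|_F^2/N^2)$ is therefore a supermartingale. By the second sum, $\mathbb Ee^{\langle F,Z\rangle}\le e^{cD\|Z\|_F^2/m^2}$ for all $Z$. This shows that $F$ is centered and gives the first bound in (c). The second bound follows in the same way from the last inequality of (3). □

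### 4.2 Proof of Theorem 4.1

The output has at most $\min\{|P_0|,m\}$ points, which gives (ii). Step 5 has $O(\log(1/\varepsilon))$ rounds. Each takes at most two projections in expectation and can be carried out in the span of $P_0$. This gives (iii).

**Proof of (i).** Steps 3 and 4 return strong coresets, so assume that Step 5 is reached. Then $m<|P_0|\le ck/\varepsilon^2$, which for large $c_0$ forces $k\varepsilon^2\le1/36$. Hence $D\ge2k$ and $a:=\varepsilon^{2/3}\le1/3$. Also $m\ge c_0D^2/9$, so Lemma 4.3 applies. The choices of $m$ and $D$ give

$$\sqrt{\frac km}\le\frac a{\sqrt{c_0}},\qquad \frac k{\sqrt{Dm}}+\frac{k\sqrt D}m+\frac{\sqrt{k\log(1/\delta)}}m+\sqrt{\frac{ka}m}\le\frac{c\,\varepsilon}{\sqrt{c_0}}.\tag{4}$$

From now on, $A$, $R_S$, $\rho$ and $\mathcal N_\tau$ refer to $P_0$, scaled as in Lemma 4.3. In particular $\rho\ge1$, and $\|R_S\|_F\ge1$ for every $k$-subspace $S$.

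By (a), $\sum_i(w_i-1)p_ip_i^T=V\Sigma F+F^T\Sigma V^T+E$ and $\mathrm{tr}\,E=0$. Therefore

$$\mathrm{cost}(C,S)-\mathrm{cost}(P_0,S)=2\xi_S-\langle E,\Pi_S\rangle,\qquad\text{where }\xi_S=\langle F,U^TR_S\rangle .\tag{5}$$

The matrix $R_S-R_{S'}$ has rank at most $2k$, so (b) gives

$$|\langle E,\Pi_S\rangle|\le\frac{ck}{\sqrt{Dm}},\qquad|\xi_S-\xi_{S'}|\le c\sqrt{k/m}\,\|R_S-R_{S'}\|_F .\tag{6}$$

*All subspaces.* Let $S_0$ be spanned by the $k$ leading right singular vectors. Then $\|R_{S_0}\|_F=1$, and $\xi_{S_0}=0$ because $FV=0$. Taking $S'=S_0$ in (6) and using (4) and (5), we get

$$|\mathrm{cost}(C,S)-\mathrm{cost}(P_0,S)|\le\tfrac a3\,\mathrm{cost}(P_0,S)$$

for every $k$-subspace $S$. Since $(1+a)\frac{1+a/3}{1-a/3}\le1+2a$, every $(1+\varepsilon)$-approximation for $C$ or for $P$ belongs to $\mathcal N_{2a}$. This set does not depend on the random weights.

*One subspace.* Fix $S\in\mathcal N_{2a}$ and put $Z=U^T(R_S-R_{S_0})=\Sigma V^T(\Pi_{S_0}-\Pi_S)$. Since $\Lambda^{-2}\preceq I+\Sigma^{-2}/k$,

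$$\|\Lambda^{-1}Z\|_F^2\le\|R_S-R_{S_0}\|_F^2+\tfrac1k\|\Pi_S-\Pi_{S_0}\|_F^2\le(\sqrt2\rho+1)^2+2\le8\rho^2 .$$

As $\xi_S=\langle\Lambda F,\Lambda^{-1}Z\rangle$, property (c) gives $\|\xi_S\|_{\psi_2}\le c\rho\sqrt k/m$.

*All nearly optimal subspaces.* Property (c) also gives

$$\|\xi_S-\xi_{S'}\|_{\psi_2}\le\frac{c\sqrt D}m\|R_S-R_{S'}\|_F .$$

Apply Theorem 2.3 to the residuals of the set $\Gamma$ from Theorem 3.3, with $\tau=2a$. With probability at least $1-\delta$,

$$\max_{S\in\Gamma}|\xi_S|\le c\rho\,\frac{k\sqrt D+\sqrt{k\log(1/\delta)}}m .$$

By Theorem 3.3(i) and (6), the maximum over $\mathcal N_{2a}$ is larger by at most $c\rho\sqrt{ka/m}$. By (4), the error in (5) is then at most $\varepsilon\rho^2/3\le\frac\varepsilon3\mathrm{cost}(P_0,S)$ throughout $\mathcal N_{2a}$. Combining this with the error $\varepsilon/3$ of Step 1 proves (1). □

### 4.3 Consequences and an LTAS

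**COROLLARY 4.4.** *(i) For any $N$ cones fixed in advance, $O(\mu(k,\varepsilon,\delta/N))$ rows give an $\varepsilon$-coreset for all of them with probability $1-\delta$.*

*(ii) For $k=1$, the guarantee of [10, Theorem 4.1(i)] holds with $O(\varepsilon^{-3/2}\log(1/\varepsilon)+\varepsilon^{-1}\sqrt{\log(1/\delta)})$ rows.*

**Proof.** Claim (i) is a union bound.

For (ii), recall that $\hat\Gamma(C,\eta,\varepsilon)$ is a union over sequences of at most $h=O(\varepsilon^{-1}\log(1/\varepsilon))$ points of $C$. Each sequence contributes $\varepsilon^{-O(h)}$ lines, which depend on its points only through their directions. Thus $\hat\Gamma(C,\eta,\varepsilon)\subseteq\hat\Gamma(P_0,\eta,\varepsilon)$, and the latter is a fixed set of $\exp(O(\varepsilon^{-1}\log^2(1/\varepsilon)))$ lines. Every line is itself a cone. Apply (i) to these lines and to the optimal line. □

Following [10], let $\eta(\ell)$ be a feasible line that makes the smallest angle with the line $\ell$. The next theorem uses the net enumeration of [2] with a smaller net.

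**THEOREM 4.5.** *For $k=1$, a $(1+\varepsilon)$-approximation can be computed deterministically with $2^{O(1/\varepsilon)}$ evaluations of $\eta$ and $O(nd^2)+d\,2^{O(1/\varepsilon)}$ further operations.*

**Proof.** Compute the SVD $A=\sum_j\sigma_ju_jv_j^T$. Let the unit vector $x$ span an optimal line, and put $y=Ax$. For a unit vector $q$, let the unit vector $x'$ span $\eta(\mathrm{Sp}(A^Tq))$. Then

$$\|Ax'\|^2\ge\langle A^Tq,x'\rangle^2\ge\langle q,y\rangle^2=\|y\|^2-\mathrm{dist}(y,\mathrm{Sp}(q))^2 .$$

So the cost of this line exceeds the optimum by at most $\mathrm{dist}(y,\mathrm{Sp}(q))^2$.

If $A$ has rank one, take $q=u_1$. Otherwise scale so that $\sum_{j>1}\sigma_j^2=1\le\mathrm{opt}_L(P)$, and let $r=\lceil4/\varepsilon\rceil$. If $\sigma_1^2\ge r$, then $q=u_1$ again suffices, because

$$\mathrm{dist}(y,\mathrm{Sp}(u_1))^2\le1-\langle v_1,x\rangle^2\le\mathrm{opt}_L(P)/\sigma_1^2 .$$

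In the remaining case, the coordinates $y_j=\sigma_j\langle v_j,x\rangle$ of $y$ satisfy

$$|y_1|\le\sqrt r,\qquad\sum_{j>1}|y_j|\le1,\qquad\sum_{j>r+1}y_j^2\le1/r .$$

Round the first $r+1$ coordinates towards zero to multiples of $1/r$, and drop the others. The squared error is at most $3/r$, and there are $O(r^{3/2}8^r)$ possible outcomes. Try the direction of every nonzero outcome as $q$. One of them has excess cost at most $3/r$; if $y$ rounds to zero, all of them do.

Return the candidate that maximizes $\sum_{j\le r+1}\sigma_j^2\langle v_j,x'\rangle^2$. This sum is within $1/r$ of $\|Ax'\|^2$, so the total excess is at most $4/r\le\varepsilon$. □

## 5. LOWER BOUNDS

**THEOREM 5.1.** *Let $k\ge1$ and $\delta\in(0,1/2)$, and let $\varepsilon$ be below a small absolute constant. Suppose that every $P$ has a random weighted subset $C$ of at most $m$ points such that, for every cone $L$,*

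$$\Pr\big(\mathrm{opt}_L(C)\in(1\pm\varepsilon)\mathrm{opt}_L(P)\big)\ge1-\delta .$$

*Then $m=\Omega(\mu(k,\varepsilon,\delta))$.*

In particular, a deterministic construction that does not see the cone needs $\Omega(k/\varepsilon^2)$ rows. The proof uses a sign matrix that is far from all sparse matrices.

**LEMMA 5.2.** *There is $\gamma>0$ such that, for all large $r$, some $H\in\{\pm1\}^{r\times r}$ satisfies $\|H\|\le r/2$ and $\|H-X\|_*\ge\gamma r^{3/2}$ for every $X$ with at most $\gamma r^2$ nonzero entries.*

**Proof.** Choose $H$ uniformly. For a set $I$ of at most $r^2/2$ positions, let $f_I(H)$ be the minimum of $\|H-X\|_*$ over $X$ supported on $I$. This function is convex and $\sqrt r$-Lipschitz.

Let $Z$ be $H$ with the entries in $I$ set to zero. With probability at least $3/4$ we have $\|Z\|\le c\sqrt r$ [18, Theorem 4.4.5], and the same holds for $H$. Since $\langle H-X,Z\rangle\ge r^2/2$, the median of $f_I$ is $\Omega(r^{3/2})$.

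By Talagrand's inequality [17], $f_I$ deviates from its median by $u$ with probability at most $4e^{-u^2/(16r)}$. So it falls below half its median with probability $e^{-\Omega(r^2)}$. For small $\gamma$, a union bound over the at most $(e/\gamma)^{\gamma r^2}$ sets of at most $\gamma r^2$ positions completes the proof. □

**Proof of Theorem 5.1.** We prove one bound for each of the two summands in $\mu$.

*First bound: $m=\Omega(\min\{k/\varepsilon^2,(k/\varepsilon)^{4/3}\})$.* For a small constant $\alpha$, set

$$r=\big\lfloor\alpha\min\{\varepsilon^{-2},(k/\varepsilon)^{2/3}\}\big\rfloor,\qquad b=\lceil k/r\rceil,\qquad q=2br\ge2k .$$

Take $H$ from Lemma 5.2. The $r^2$ vectors $x_{ij}=(e_i,H_{ij}e_j)\in\mathbb R^{2r}$ satisfy

$$M:=\sum_{i,j}x_{ij}x_{ij}^T=\begin{pmatrix}rI&H\\H^T&rI\end{pmatrix},\qquad 0\prec M\preceq2rI .$$

Let $P$ consist of $b$ copies of $\{M^{-1/2}x_{ij}\}$, placed in orthogonal blocks of $\mathbb R^q\subset\mathbb R^{q+k}$. Then $\sum_{p\in P}pp^T=I_q$.

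As $\delta<1/2$, some outcome $C$ is accurate for both of the cones $\mathbb R^q$ and $(\mathbb R^q)^\perp$. Put $E=\sum_{p\in C}pp^T-I_q$, and let $\kappa_j$ denote the sum of the $j$ largest eigenvalues. The second cone gives $|\mathrm{tr}\,E|\le\varepsilon q$. For the first cone, $\mathrm{opt}_L(C)=q-k+\mathrm{tr}\,E-\kappa_k(E)$, so $\kappa_k(E)\le2\varepsilon q$.

The traceless part $E_0$ of $E$ therefore has $\kappa_k(E_0)\le3\varepsilon q$. The sequence $\kappa_j(E_0)$ is concave, vanishes at $j=0$ and $j=q$, and has maximum $\|E_0\|_*/2$. Thus $\kappa_k(E_0)\ge k\|E_0\|_*/(2q)$, and

$$\|E\|_*\le7\varepsilon q^2/k .$$

Suppose that $m\le\gamma br^2/2$. Then at least half of the copies retain at most $\gamma r^2$ points. For the block $E'$ of such a copy, $M^{1/2}E'M^{1/2}$ has an off-diagonal block $X-H$, where $X$ has at most $\gamma r^2$ nonzero entries. Hence $\|E'\|_*\ge\gamma\sqrt r/2$, and $\|E\|_*\ge\gamma b\sqrt r/4$. Comparing the two bounds gives

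$$\gamma k\le112\,\varepsilon br^{3/2}\le112\big(\varepsilon r^{3/2}+\varepsilon k\sqrt r\big)\le224\sqrt\alpha\,k ,$$

which is false for small $\alpha$. So $m>\frac\gamma2\max\{r^2,kr\}$, as required.

*Second bound: $m=\Omega(\min\{k/\varepsilon^2,\varepsilon^{-1}\sqrt{k\log(1/\delta)}\})$.* The first bound shows that $m\ge k$, and it covers the case where $\delta$ exceeds any fixed constant. Let $r=\lceil2m/k\rceil$, so that $2m\le kr\le3m$. Take orthonormal vectors $e_i$ and $f_{ij}$, for $i\le k$ and $j\le r$, and let $P=\{e_i+f_{ij}\}$.

For $s\in\{\pm1\}^{k\times r}$, let $L_s$ be the span of the $k$ vectors $e_i+r^{-1/2}\sum_js_{ij}f_{ij}$. The only feasible subspace of the cone $L_s$ is $L_s$ itself. Its cost is at most $6m$, and

$$\mathrm{dist}(e_i+f_{ij},L_s)^2=\frac32-\frac1{2r}-\frac{s_{ij}}{\sqrt r}.\tag{7}$$

Choose $s$ uniformly. Fix $C$ and $m$ points that it omits, and condition on the signs of all other points. By (7), the error in the cost is a constant plus $X/\sqrt r$, where $X$ is a sum of $m$ independent signs. By symmetry and averaging,

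$$\delta\ge\Pr(X>\theta m),\qquad\text{where }\theta=6\varepsilon\sqrt r .$$

If $\theta>1/4$, then $m=\Omega(k/\varepsilon^2)$. Otherwise, the standard lower bound on binomial tails gives $\delta\ge c^{-1}e^{-c\theta^2m}$. Since $\theta^2m\le108\varepsilon^2m^2/k$, the claim follows. □

**Convexity is necessary.** Take the last instance with $k=1$ and even $r\le1/(4\varepsilon^2)$. Let the constraint be the non-convex union of the lines $L_s$ with $\sum_js_j=0$. All these lines are optimal for $P$. If $0<|C|\le r/2$, one such $s$ equals $1$ on all of $C$. By (7), the costs of $L_{-s}$ and $L_s$ on $C$ then have a ratio above $(1+\varepsilon)/(1-\varepsilon)$. So (1) requires $\Omega(\varepsilon^{-2})$ rows, even when this constraint is known in advance.

Our last bound uses the hidden cap argument known from the approximation of radii of convex bodies [6].

**THEOREM 5.3.** *For $k=1$, an algorithm that accesses $L$ only through $\eta$ and finds a $(1+\varepsilon)$-approximation with probability $1/2$ makes $2^{\Omega(1/\varepsilon)}$ queries in the worst case.*

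**Proof.** Let $r=\lfloor1/(4\varepsilon)\rfloor$ and $P=\{e_1,\dots,e_r\}\subset\mathbb R^r\times\mathbb R$. For a uniformly random unit vector $v\in\mathbb R^r$, put

$$L_0=\{(x,h):\|x\|\le h\},\qquad L_v=L_0+\mathbb R_{\ge0}(2v,1).$$

Lines feasible for $L_0$ cost at least $r-1/2$, while $\mathrm{opt}_{L_v}(P)\le r-4/5$. So none of them is a $(1+\varepsilon)$-approximation under $L_v$.

The line $\eta(\mathrm{Sp}(y))$ is spanned by the longer of the Euclidean projections of $y$ and $-y$ on the cone, with a fixed rule for ties. For a fixed $y$, the residual $(x,h)$ of its projection on $L_0$ satisfies $h\le-\|x\|$. Except with probability $e^{-r/8}$, we have $2\langle x,v\rangle+h\le0$. In that case $y$ has the same projection on $L_v$ as on $L_0$.

Run the algorithm on $L_0$ for at most $N$ queries, and count its output as one more query. With probability at least $1-2(N+1)e^{-r/8}$, its run on $L_v$ is identical, and its output is feasible for $L_v$ only if it is feasible for $L_0$. Hence $N+1\ge e^{r/8}/4$. □

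## 6. CONCLUSION

We determined, up to constant factors in all of $k$, $\varepsilon$ and $\delta$, how many rows are needed to preserve the nearly optimal costs under an unknown convex cone constraint. The saving over strong coresets comes from the small Gaussian width that convexity imposes on a net of the nearly optimal solutions.

Our coreset lower bound concerns weighted subsets that preserve the optimal value. It does not cover summaries that store additional information. Two further questions are whether the semidefinite programs can be replaced by a nearly linear time procedure, and whether Theorem 3.3 has an analogue when the coefficient matrix is constrained as well.

## 7. REFERENCES

[1] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. On sketching quadratic forms. In *ITCS*, 2016.

[2] M. Asteris, D. Papailiopoulos, and A. G. Dimakis. Orthogonal NMF through subspace exploration. In *NIPS*, 2015.

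[3] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234, 2023.

[4] N. Bansal, H. Jiang, and R. Meka. Resolving matrix Spencer conjecture up to poly-logarithmic rank. In *STOC*, 2023. arXiv:2208.11286.

[5] A. Bhaskara, S. Mahabadi, M. R. Pittu, A. Vakilian, and D. P. Woodruff. Guessing efficiently for constrained subspace approximation. arXiv:2504.20883, 2025.

[6] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

[7] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. In *STOC*, 2015.

[8] M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

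[9] D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data: Constant-size coresets for k-means, PCA and projective clustering. In *SODA*, 2013.

[10] D. Feldman and T. Tassa. More constraints, smaller coresets: Constrained matrix approximation of sparse big data. In *KDD*, 2015.

[11] N. Gillis and A. Kumar. Exact and heuristic algorithms for semi-nonnegative matrix factorization. *SIAM Journal on Matrix Analysis and Applications*, 36, 2015.

[12] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. In *COLT*, 2019.

[13] L. C. Lau, R. Wang, and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.

[14] H. Lin, V. Mirrokni, and D. P. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047, 2026.

[15] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In *SODA*, 2020.

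[16] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing*, 46:224–234, 2017.

[17] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] D. P. Woodruff and T. Yasuda. Root ridge leverage score sampling for $\ell_p$ subspace approximation. In *FOCS*, 2025.
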